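\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,booktabs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mach}{\mathbf{u}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{A nearly tight \(nK^2\) lower bound for bounded-width compensated
polynomial evaluation in the standard model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
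\maketitle

\begin{abstract}
Compensated algorithms use error-free transformations (EFTs) to evaluate a
polynomial of degree \(n\) as accurately as in \(K\) times the working
precision. The \(K\)-compensated de Casteljau algorithm uses on the order of
\(n^2K^2\) of them. We show that one factor \(n\) can be removed and that,
for a broad class of algorithms, the exponent of \(K\) cannot be lowered. We
work in the standard model, where every rounding error is an arbitrary small
relative perturbation, and consider branch-free schemes that may preprocess
the evaluation point at no cost. A scheme has width \(d\) if each multiplier
is a polynomial of degree at most \(d\) in the point and in at most \(d\)
rounded precomputed numbers. The compensated Horner and de Casteljau
algorithms have width \(1\). When \(n\) exceeds a constant times
\(d\log K\), we prove that \(K\)-fold accuracy requires
\(\Omega\bigl(nK^2/(d^3\log^5(nK))\bigr)\) EFTs, in the Bernstein basis or
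any other polynomial basis. A scheme of width \(1\) for the Bernstein form
attains \(\bigO{nK^2}\). The lower bound does not apply to algorithms that
exploit the bit-level structure of floating point numbers outside the EFTs.
\end{abstract}

\section{Introduction}

Curves in geometric design are described by polynomials
\[
p(s)=\sum_{j=0}^n b_jB_{j,n}(s),\qquad
B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j,\qquad 0\le s\le 1 .
\]
Near a multiple root, \(|p(s)|\) is far smaller than
\(\widetilde p(s)=\sum_j|b_j|B_{j,n}(s)\), and an evaluation with unit
round-off \(\mach\) may have no correct digits. Compensated algorithms recover
the lost digits with the error-free transformations (EFTs) \texttt{TwoSum}
and \texttt{TwoProd}, which return a rounded result together with its error
\cite{ORO}. The goal is a computed value \(y\) with
\begin{equation}\label{goal}
|y-p(s)|\le \bigO{\mach}|p(s)|+\bigO{\mach^K}\widetilde p(s).
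\end{equation}

For the monomial basis, the analogue of \eqref{goal} was obtained in
\cite{GLL} at a cost exponential in \(K\), and in \cite{CG} with
\(\bigO{nK^2}\) operations. For the Bernstein basis, the case \(K=2\) is due
to \cite{Jiang}. Hermes \cite{Hermes} reached every \(K\) with
\(\bigO{n^2K^2}\) operations by filtering round-off through \(K-1\) groups of
errors. His \(F\)th group receives \(5F-1\) terms at each update, which is
the source of the factor \(K^2\). In contrast, a sum or dot product can be
computed to the same accuracy with \(\bigO{nK}\) operations \cite{ORO}. This
paper asks whether the second factor of \(K\) is needed.

Earlier lower bounds concern other questions. Pan \cite{Pan} proved that
Horner's rule is optimal in exact arithmetic. Kornerup et al.\ \cite{KLLM}
proved that \texttt{TwoSum} itself is minimal among branch-free algorithms
made of additions and subtractions. Demmel, Dumitriu and Holtz \cite{DDH}
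studied which polynomials can be evaluated accurately at all in the
\emph{standard model}, where nothing is known about a rounding error except
a bound on its relative size. Liu \cite{Liu} studied the precision needed by
the products in a program of fixed size whose additions are exact.

We use the standard model with EFTs as primitive operations. A
\emph{scheme} may add multiples of the coefficients in any branch-free
pattern, reuse results and rely on cancellation. It may also precompute
rounded functions of \(s\) for free, for example multiword expansions of the
basis functions or of the powers in a Paterson--Stockmeyer scheme \cite{PS}.
Its \emph{width} \(d\) limits only what it can get exactly: every multiplier
is a polynomial of degree at most \(d\) in \(s\) and at most \(d\) of the
precomputed numbers. Our main result (Theorem~\ref{thm:main}) is that, for
\(n\) larger than a constant times \(d\log K\), every scheme of width \(d\)
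satisfying \eqref{goal} uses at least
\begin{equation}\label{main-bound}
\frac{c\,nK^2}{d^3\,\log^2 n\,\log^2K\,\log(nK)}
\end{equation}
EFTs, where \(c>0\) is an absolute constant. The constants in \eqref{goal}
may be arbitrarily large. We also give a scheme of width \(1\) with
\(\bigO{nK^2}\) EFTs. So for bounded width and \(n\) in this range, the cost
of \(K\)-fold accuracy is \(nK^2\) up to logarithmic factors. The result is
asymptotic: \eqref{main-bound} improves on order \(nK\) only when \(K\)
dominates the denominator.

The two factors of \(K\) come from separate arguments. In a scheme with \(G\)
EFTs, counting shows that only \(\bigO{G/K}\) products are significant. A
determinant estimate then produces about \(G/K^2\) linear conditions on the
coefficients, of low degree in the multipliers, which force \(p(s)\) to be
tiny. Finally, we use the rounding errors of the precomputation to show that
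so few conditions cannot work at \(n+1\) different points.

Section~\ref{sec:notation} defines the model. Section~\ref{sec:upper} gives
the upper bound and Section~\ref{sec:lower} the lower bound. The examples in
Section~\ref{sec:examples} show what the hypotheses exclude. Two helper
algorithms and two technical proofs are in the appendices.

\section{Basic notation and results}\label{sec:notation}

\subsection{Error-Free Transformations in the Standard Model}

Throughout, \(n\ge2\), \(K\ge2\) and \(d\ge1\) are integers, and
\(b=(b_0,\ldots,b_n)\). An EFT whose exact result is \(v=A+B\) or
\(v=A\times B\) has two outputs,
\begin{equation}\label{eft}
S=(1+\delta)v,\qquad \sigma=-\delta v,\qquad |\delta|\le\mach .
\end{equation}
Barring underflow and overflow, \texttt{TwoSum} and \texttt{TwoProd} realize
\eqref{eft} with a bounded number of flops \cite{ORO}. The rounded operations
\(\oplus\) and \(\otimes\) are EFTs whose second output is ignored. As in
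\cite{DDH}, inputs are real numbers, negation and copying are exact and free,
and every operation has its own arbitrary \(\delta\).

\subsection{Compensated Schemes}

\begin{definition}\label{def:scheme}
A \emph{scheme} of \emph{width} \(d\) has three finite parts.
\begin{enumerate}
\item \emph{Words} \(z_j=f_j(s;\epsilon_1,\ldots,\epsilon_{j-1})
(1+\epsilon_j)\), where \(\epsilon_j\) is the rounding error of the \(j\)th
word. For each \(s\), the function \(f_j\) is real analytic near
\(\epsilon=0\). Its dependence on \(s\) is arbitrary.
\item \emph{Multipliers}. Each is a fixed real polynomial of total degree at
most \(d\) in \(s\) and at most \(d\) words, and is evaluated exactly.
\item A sequence of \emph{gates}. A \emph{quantity} is an input \(b_i\) or an
output of a gate. A sum gate \(g\) has two \emph{slots}, filled by earlier
quantities \(A,B\), and has exact result \(v_g=\pm A\pm B\). A product gate
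has one slot and exact result \(v_g=mA\), where \(m\) is a multiplier. The
outputs \(S_g,\sigma_g\) are given by \eqref{eft} with error \(\delta_g\).
\end{enumerate}
One quantity \(y\) is the result. The \emph{size} \(G\) is the number of
gates. The scheme is \emph{\(K\)-accurate} if there is an uncountable set
\(I\subset(0,1)\) such that, for each \(s\in I\) and \(b\in\RR^{n+1}\),
\begin{equation}\label{accurate}
|y-p(s)|\le C\left(\mach|p(s)|+\mach^K\widetilde p(s)\right)
\end{equation}
for all small \(\mach\) and all \(|\delta_g|,|\epsilon_j|\le\mach\). Here
\(C\) may depend on the scheme, \(s\) and \(b\).
\end{definition}

Words are free and may depend on earlier words. In particular, for any
function \(f\) one may store \(f(s)\), then the rounded residual
\(f(s)-z_1\), and so on to any length. Since \(I\) only has to be
uncountable, our bounds also apply to some branch of any algorithm that
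first chooses among finitely many schemes by inspecting \(s\).

The compensated Horner algorithms multiply only by \(s\). The algorithms of
\cite{Jiang,Hermes} multiply by \(s\), by the word \(\widehat r=1\ominus s\)
and by \(\rho=1-s-\widehat r\). All of these have width \(1\).

Every quantity in a scheme is linear in \(b\). The next lemma, proved in
Appendix~\ref{app:proofs}, shows that nonlinear programs gain nothing and
explains what width means for them.

\begin{lemma}\label{lem:programs}
Suppose a branch-free program in \(s\) and \(b\), built from
\texttt{TwoSum}, \texttt{TwoProd}, negation and real constants, satisfies
\eqref{accurate} with \(C\) independent of \(b\). Then there is a
\(K\)-accurate scheme, with no more gates than the program has EFTs, whose
multipliers are constants or values of program variables at \(b=0\).

Its width is \(1\) if no EFT has both outputs among these multipliers. In
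general, select one output of each EFT and repeatedly rewrite unselected
outputs as \(v\) minus the selected output. The width is at most the largest
number of leaves in the resulting formulas for the multipliers.
\end{lemma}

\section{Compensated evaluation with cost linear in the degree}
\label{sec:upper}

The upper bound applies the filtering of \cite{Hermes} to a Horner-like
recurrence, in the spirit of \cite{SV}. Let \(A_0=1\), \(Y_0=b_0\) and
\begin{equation}\label{recurrence}
A_j=(n-j+1)\,s\,A_{j-1},\qquad Y_j=j\,(1-s)\,Y_{j-1}+b_jA_j .
\end{equation}
Then \(A_j=s^jn!/(n-j)!\) and
\(Y_n=\sum_j b_jA_j(1-s)^{n-j}n!/j!=n!\,p(s)\).

We hold \(A_j\) and \(Y_j\) as lists of \(K\) numbers. The helper
\texttt{Combine} (Algorithm~\ref{alg:combine}) takes triples \((c,x,i)\) and
returns a list for \(\sum c\,x\). The index \(i\) records that the scalar
\(c\) is an error term of order \(\mach^i\).

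\begin{algorithm}[H]
\caption{\textit{\(K\)-compensated evaluation in Bernstein form.}}
\label{alg:main}
\begin{algorithmic}
\Function{\(\mathtt{result}=\mathtt{CompBernsteinK}\)}{$b,s,K$}
\State \([\widehat r,\rho]=\mathtt{TwoSum}(1,-s)\)
\State \(A=[1,0,\ldots,0]\), \quad \(Y=[b_0,0,\ldots,0]\)
\For{\(j=1,\ldots,n\)}
\State \(A=\mathtt{Combine}\bigl((s,A,0)\bigr)\)
\State \(A=\mathtt{Combine}\bigl((n-j+1,A,0)\bigr)\)
\State \(Y=\mathtt{Combine}\bigl((j,Y,0)\bigr)\)
\State \(Y=\mathtt{Combine}\bigl((\widehat r,Y,0),(\rho,Y,1),(b_j,A,0)\bigr)\)
\EndFor
\State \(\mathtt{result}=\mathtt{SumK}(Y,K)\otimes(1/n!)\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is a \(K\)-accurate scheme of width \(1\). It
satisfies \eqref{goal} for all \(s\in[0,1]\), with constants depending only
on \(n\) and \(K\). It uses \(\bigO{nK^2}\) EFTs, including those that
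involve only \(s\).
\end{theorem}

\begin{proof}
The entries of \(A\) are rounded results that do not involve \(b\), so they
are words and the width is \(1\). A call of \texttt{Combine} makes at most
\(3K\) products. These put at most \(6\) terms in each list \(E_F\), so
\(|E_F|\le6(F+1)\) and the call uses \(\bigO{K^2}\) EFTs. So does
\texttt{SumK}.

Say that a list \(x\) represents \(\xi\) with bound \(M\) if
\(|x_F|=\bigO{\mach^F}M\) for \(0\le F<K\) and
\(\left|\sum_Fx_F-\xi\right|=\bigO{\mach^K}M\). We have
\(\widehat r+\rho=1-s\) and \(|\rho|\le\mach(1-s)\). In each call, the terms
of \(E_F\) are therefore \(\bigO{\mach^F}\) times the corresponding
combination of the input bounds with absolute values, and the only terms lost
are those in \(E_K\) and \(E_{K+1}\). By induction on \(j\), the final \(Y\)
represents \(n!\,p(s)\) with bound \(n!\,\widetilde p(s)\).

A pass of \texttt{SumK} (Algorithm~\ref{alg:sumk}) preserves the sum \(\xi\)
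of a list \(x\) and leaves a list of \(1\)-norm at most
\(|\xi|+\bigO{\mach}\|x\|_1\). After \(K-1\) passes, ordinary summation thus
has error \(\bigO{\mach}|\xi|+\bigO{\mach^K}\|Y\|_1\). The last product adds
a relative error \(\bigO{\mach}\), even if \(1/n!\) is rounded first.
\end{proof}

\section{Lower bound for \(K\)-compensated schemes}\label{sec:lower}

Fix a \(K\)-accurate scheme of size \(G\) and width \(d\), and put
\[
X=6G/K,\qquad h=\lceil\log_2K\rceil+1 .
\]
A sum gate with the same quantity in both slots is a product by \(0\) or
\(\pm2\), so we assume that the operands of each sum gate are distinct. In
Lemmas~\ref{lem:levels}--\ref{lem:words}, a point \(s\in I\) is fixed.

\subsection{Weights and Levels}

Let \(\cR=\RR[[\delta,\epsilon]]\) be the ring of power series in all the
rounding errors. The \emph{order} \(\nu(f)\) of a series is the lowest total
degree that occurs in it, with \(\nu(0)=\infty\). It extends to a discrete
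valuation on the fraction field of \(\cR\). Elements of that field with
\(\nu\ge0\) are called \emph{integral}. The order of a vector or matrix is
the least order of an entry.

Quantities and exact results are linear forms in \(b\) over \(\cR\). We
measure such a form \(q\) on the hyperplane of inputs where evaluation is
hardest:
\[
H=\{b\in\RR^{n+1}:p(s)=0\},\qquad \nu(q)=\min_{b\in H}\nu(q(b)),\qquad
\bar\nu(q)=\min(\nu(q),K).
\]
By \eqref{accurate}, \(y=p(s)\) when all errors vanish, and \(\nu(y)\ge K\).

The \emph{weight} \(w(q)\in\cR\) of a quantity is the derivative
\(\partial y/\partial q\), taken through the later gates with their errors
held fixed. The weight of a gate is
\(w_g=(1+\delta_g)w(S_g)-\delta_gw(\sigma_g)\). The weight \(\omega_e\) of a
slot \(e\) of \(g\) is \(\pm w_g\) for a sum and \(mw_g\) for a product. The
chain rule gives
\begin{equation}\label{chain}
w(q)=[q=y]+\sum_{e\text{ filled by }q}\omega_e,\qquad
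y=\sum_i w(b_i)\,b_i ,
\end{equation}
where \([q=y]\) is \(1\) for the result and \(0\) otherwise. The
\emph{levels} of a quantity, a gate, and a slot \(e\) filled by \(q\) are
\[
\ell(q)=\nu(q)+\nu(w(q)),\qquad \ell(g)=\nu(v_g)+\nu(w_g),\qquad
\ell(e)=\nu(q)+\nu(\omega_e).
\]
In an arbitrary scheme, levels take the place of the error groups of
\cite{Hermes}.

\begin{lemma}\label{lem:levels}
Every input has level \(0\). Moreover:
\begin{enumerate}
\item[(a)] If \(q\) is an output of \(g\), then
\(\nu(q)+\nu(w(q)-w_g)\ge K\). Hence
\(\min(\ell(S_g),K)=\min(\ell(g),K)\) and
\(\min(\ell(\sigma_g),K)=\min(\ell(g)+1,K)\).
\item[(b)] If \(\ell(q)<K\), then \(q\) fills a slot \(e\) with
\(\ell(e)\le\ell(q)\).
\item[(c)] If \(e\) is a slot of \(g\), then \(\ell(g)\le\ell(e)+1\).
\end{enumerate}
\end{lemma}

\begin{proof}
All \(n+1\ge3\) numbers \(B_{i,n}(s)\) are nonzero. So neither \(b_i\) nor
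\(b_i\pm b_j\), for \(i\ne j\), vanishes on \(H\). Also \(w(b_i)\) has
constant term \(B_{i,n}(s)\), so \(\ell(b_i)=0\).

(a) Let \(\theta=w(S_g)-w(\sigma_g)\). The result \(y\) is affine in
\(\delta_g\) with coefficient \(v_g\theta\), so
\(\nu(v_g)+\nu(\theta)\ge K-1\). Now use
\(w(S_g)-w_g=-\delta_g\theta\) and \(w(\sigma_g)-w_g=-(1+\delta_g)\theta\),
together with \(\nu(S_g)=\nu(v_g)\) and \(\nu(\sigma_g)=\nu(v_g)+1\).

(b) Since \(\ell(y)\ge K\), we have \(q\ne y\). Apply \eqref{chain}.

(c) For a product, \(\ell(g)=\ell(e)\). For a sum we must show
\(\nu(\pm A\pm B)\le\min(\nu(A),\nu(B))+1\). This holds if both operands are
inputs. It also holds if they are the two outputs of a gate \(f\), because
\(S_f+\sigma_f=v_f\) and \(S_f-\sigma_f=(1+2\delta_f)v_f\). Otherwise one
operand, say \(A\), is an output of a gate \(f\) such that \(B\) does not
involve \(\delta_f\). The coefficient of \(\delta_f\) in the sum is then
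\(\pm v_f\), so the sum has order at most \(\nu(v_f)+1\le\nu(A)+1\). If
\(\nu(B)<\nu(A)\), its order is exactly \(\nu(B)\).
\end{proof}

For a set \(\cG\) of gates, call a slot of a gate in \(\cG\) \emph{marked} if
it belongs to a product gate or is filled by a quantity that is not an output
of \(\cG\). Let \(\cQ\) be the set of operands and outputs of gates in
\(\cG\). The next lemma supplies the first factor of \(K\).

\begin{lemma}\label{lem:core}
There is a set \(\cG\) with at most \(X\) marked slots such that every input
fills a marked slot. In particular \(X\ge n+1\). Furthermore, there are
\(c_q\in\cR\) with \(\nu(c_q)+\bar\nu(q)\ge K/2\) such that
\begin{equation}\label{telescope}
y(b)=\sum_{q\in\cQ}c_q\,q^*
\end{equation}
whenever the \(q^*\) are the values of the quantities in a run with the same
\(b\) and the same multipliers, but with any values whatever for the gate
errors.
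\end{lemma}

\begin{proof}
Let \(G_j\) be the number of gates of level \(j\). There are at least \(K/2\)
integers \(j\) with \(K/2<j\le K\), so one of them has
\(2G_j+G_{j-1}\le X\). Let \(\cG\) consist of the gates of level at most
\(j\).

By Lemma~\ref{lem:levels}(b,c), each quantity of level at most \(j-1\) fills
a slot of \(\cG\). This includes the inputs. By (a), it also includes at
least \(2|\cG|-2G_j-G_{j-1}\) outputs of \(\cG\). If \(\cG\) contains \(M\)
products, it has \(2|\cG|-M\) slots. So at most \(X-M\) slots are filled by
quantities other than outputs of \(\cG\), and at most \(X\) are marked.

Every run satisfies \(S_g^*+\sigma_g^*=v_g^*\), so
\[
y(b)=\sum_iw(b_i)b_i+\sum_{g\in\cG}w_g\left(S_g^*+\sigma_g^*-v_g^*\right).
\]
Let \(w'(q)\) be \(w(q)\) for an input, \(w_g\) for an output of
\(g\in\cG\), and \(0\) otherwise. By \eqref{chain}, the coefficient of
\(q^*\) above is
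\[
c_q=\bigl(w'(q)-w(q)\bigr)+[q=y]
+\sum_{\substack{e\text{ filled by }q\\ e\text{ not a slot of }\cG}}\omega_e .
\]
For each of these terms, its order plus \(\nu(q)\) is at least \(j\). This
follows from (a) for the first, from \(\nu(y)\ge K\) for the second, and from
(c) for the rest. Since also \(\nu(c_q)\ge0\), we get
\(\nu(c_q)+\bar\nu(q)\ge j\).
\end{proof}

\subsection{Few Tests of Low Degree}

For a set \(\Sigma\) of gates, consider the run with \(\delta_g=-1\) for
\(g\in\Sigma\) and \(\delta_g=0\) otherwise. The multipliers are unchanged.
Each gate sends its whole result to one \emph{live} output, which is
\(\sigma_g\) for \(g\in\Sigma\) and \(S_g\) otherwise. From now on \(q^*\)
refers to this run. Its errors are far larger than the model allows, and we
use it only as an algebraic device. First we choose a small \(\Sigma\) that
breaks all long chains of products.

\begin{lemma}\label{lem:routing}
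There are a set \(\Sigma\) of gates and sets \(\cH\subset\cP\) of product
gates with
\[
|\Sigma|\le X,\qquad |\cH|\le X/K,\qquad |\cP|\le2X,
\]
and with the following property. For any \(\cC\subset\cQ\) and
\(\cH\subset\cS\subset\cP\), there is a matrix \(Z\) with \(|\cC|+|\cS|\)
rows such that \(Zb=0\) implies \(q^*=0\) for all \(q\in\cC\), whatever the
values of the multipliers. The entries of \(Z\) are integer polynomials of
degree at most \(h\) in the multipliers of the gates in
\(\cP\setminus\cS\). These polynomials depend only on the scheme and on
\((\Sigma,\cS,\cC)\).
\end{lemma}

\begin{proof}
We assign nonnegative integer \emph{masses}, working backward through the
scheme. The mass \(\mu(q)\) of a quantity is the number of marked slots it
fills plus the total mass of all slots it fills. A gate has mass
\(\mu_g=\min(\mu(S_g),\mu(\sigma_g))\), and each of its slots has mass
\[
\mu_e=\begin{cases}
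\mu_g&\text{for a sum gate},\\
2\mu_g&\text{for a product gate with }\mu_g<K,\\
1&\text{for a product gate with }\mu_g\ge K.
\end{cases}
\]
Let \(\cH\) be the set of gates of the last kind, and let
\(\Sigma=\{g:\mu(\sigma_g)<\mu(S_g)\}\). The live output of \(g\) then has
mass \(\mu_g\). Summing the definition of \(\mu(q)\) over all quantities gives
\begin{equation}\label{mass}
\sum_g\Bigl(\mu(S_g)+\mu(\sigma_g)-\sum_{e\text{ slot of }g}\mu_e\Bigr)\le X.
\end{equation}
Every term is nonnegative. It is at least \(1\) on \(\Sigma\) and at least
\(2K-1\ge K\) on \(\cH\), which bounds these two sets.

The function \(\min(\cdot,1)\) is subadditive, so \eqref{mass} remains true
when it is applied to every mass. The terms are again nonnegative, and they
equal \(1\) at products with \(\mu_g>0\). Let \(\cP\) consist of these
products and the products in \(\cG\). Then \(|\cP|\le2X\), and the operand of
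every gate in \(\cP\) has positive mass.

Now modify the run by setting both outputs of every gate in \(\cS\) to zero.
The rows of \(Z\) are the resulting linear forms at the quantities in \(\cC\)
and at the operands of the gates in \(\cS\). If \(Zb=0\), induction over the
gates shows that the modification changes nothing. So \(q^*=0\) on \(\cC\).

An entry of \(Z\) is a sum over paths that start at an input, leave each gate
by its live output and avoid \(\cS\). A path contributes, up to sign, the
product of its multipliers. Inputs have positive mass, so the path has a last
quantity \(q\) of positive mass.

Going backward from \(q\), the mass never decreases and at least doubles at
each product. These products have mass between \(1\) and \(K-1\), so they lie
in \(\cP\) and number at most \(\lceil\log_2K\rceil\). If the path continues
after \(q\), the later quantities have mass zero and fill no marked slot. The
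final one lies in \(\cC\subset\cQ\), so it is an output of \(\cG\). Tracing
back through unmarked slots, all gates after \(q\) lie in \(\cG\), and only
the first of them can be a product. The path thus has at most \(h\) products,
all in \(\cP\setminus\cS\).
\end{proof}

Each gate in \(\Sigma\) can cost one order of accuracy, and \(|\Sigma|\) may
be much larger than \(K\). However, a loss of \(K/4\) orders can occur in only
about \(4|\Sigma|/K\) independent directions. This supplies the second factor
of \(K\).

\begin{lemma}\label{lem:tests}
There is a set \(\cC\subset\cQ\) with \(|\cC|\le1+4X/K\) such that every
integral vector \(b\) with \(q^*=0\) on \(\cC\) satisfies
\(\nu(p(s))\ge K/4\). Consequently there are \(Q,W_q,E_i\in\cR\), with
\(Q\ne0\), such that, identically in \(b\),
\begin{equation}\label{certificate}
Q\,p(s)=\sum_{q\in\cC}W_q\,q^*+\sum_iE_i\,b_i,\qquad
\nu(E_i)\ge\nu(Q)+K/4 .
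\end{equation}
\end{lemma}

\begin{proof}
Let \(q\) be a quantity or an exact result. Write \(q^0\) for its value, and
\(\Gamma_{q,g}\) for \(\partial q/\partial\sigma_g-\partial q/\partial S_g\),
when all gate errors are set to zero. The starred run arises from this one by
moving \(v_g^*\) from \(S_g\) to \(\sigma_g\) at each \(g\in\Sigma\). By
linearity,
\begin{equation}\label{swap}
q^*=q^0+\sum_{g\in\Sigma}\Gamma_{q,g}\,v_g^* .
\end{equation}
With all errors indeterminate, the coefficient of \(\delta_g\) in \(q\) is
\(v_g(\partial q/\partial S_g-\partial q/\partial\sigma_g)\), and it has
order at least \(\nu(q)-1\). Setting variables to zero does not lower the
order of the second factor. Therefore
\begin{equation}\label{gamma}
\nu(\Gamma_{q,g})\ge\bar\nu(q)-\bar\nu(v_g)-1 .
\end{equation}
(If \(\nu(v_g)\ge K\), this holds because the right side is negative.)

Choose \(\pi\in\cR\) of order \(1\) and define vectors \(x(b)\) and \(a(b)\)
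by
\[
x_q=\pi^{-\bar\nu(q)}q^*\quad(q\in\cQ),\qquad
a_g=\pi^{-\bar\nu(v_g)}v_g^*\quad(g\in\Sigma).
\]
Suppose first that \(b\) is integral and \(p(s)=0\). Then \(b\) is an
integral combination of vectors in \(H\), so \(\nu(q^0(b))\ge\nu(q)\). Thus
\eqref{swap} reads
\[
a=a^0+Aa,\qquad x=x^0+A'a,
\]
with \(a^0\) and \(x^0\) integral. The matrices \(A,A'\) do not depend on
\(b\). By \eqref{gamma}, \(\pi A\) and \(\pi A'\) are integral, and \(A\) is
strictly triangular in the order of the gates.

So \(M=\pi(\mathrm{Id}-A)\) is integral with determinant \(\pi^{|\Sigma|}\),
and \(x=x^0+(\pi A')M^{-1}a^0\). The diagonal entries in the Smith normal form
of \(M\) have nonnegative orders that sum to \(|\Sigma|\le X\). At most
\(4X/K\) of these orders exceed \(K/4\). Hence \(M^{-1}\) is the sum of a
matrix of order at least \(-K/4\) and a matrix of rank at most \(4X/K\).

A general integral \(b\) is \(p(s)\mathbf 1\) plus a vector of the kind just
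treated, where \(\mathbf 1=(1,\ldots,1)\). Adding the direction
\(x(\mathbf 1)\), we obtain a subspace \(V\) over the fraction field, with
\(\dim V\le1+4X/K\), such that every integral \(b\) has
\[
x(b)=x'+x'',\qquad \nu(x')\ge-K/4,\qquad x''\in V .
\]
Take a matrix whose columns are a basis of \(V\), and let \(\cC\) index the
rows of a maximal minor of least order. By Cramer's rule, every vector in
\(V\) has the same order as its restriction to \(\cC\). If \(x(b)\) vanishes
on \(\cC\), then \(x''=-x'\) there. So \(\nu(x'')\ge-K/4\), and hence
\(\nu(x(b))\ge-K/4\). Now \eqref{telescope} gives \(\nu(y(b))\ge K/4\). But
\[
y(b)=p(s)\,y(\mathbf 1)+y\bigl(b-p(s)\mathbf 1\bigr),
\]
where \(y(\mathbf 1)\) has constant term \(1\) and the last term has order at
least \(K\). Hence \(\nu(p(s))\ge K/4\).

The integral vectors with \(q^*=0\) on \(\cC\) form a direct summand of the
module of all integral vectors. So the restriction of \(b\mapsto p(s)\) to
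them extends to a linear form whose coefficients have order at least \(K/4\).
The difference between \(p(s)\) and this form vanishes on the common kernel
of the \(q^*\), \(q\in\cC\), and so is a linear combination of them. Clearing
denominators gives \eqref{certificate}.
\end{proof}

\subsection{Lower bound for polynomial evaluation}

If the multipliers have low degree in exact arithmetic, as in the Horner and
de Casteljau algorithms, we can already conclude.

\begin{theorem}\label{thm:lowdegree}
Suppose that every multiplier of a \(K\)-accurate scheme, of any width,
becomes a polynomial in \(s\) of degree at most \(d\) when \(\epsilon=0\).
Then
\[
G\ge\frac{K^2}{30}\left(\frac{n+1}{dh+1}-1\right).
\]
\end{theorem}

\begin{proof}
Setting \(\epsilon=0\) gives a \(K\)-accurate scheme of width \(d\) with no
words. Apply the lemmas to this scheme with \(\cS=\cH\). There are finitely
many triples \((\Sigma,\cS,\cC)\), so \(n+1\) points of \(I\) share the same
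matrix \(Z=\sum_{k=0}^{dh}s^kZ_k\). The \(Z_k\) are real and have
\(r\le1+5X/K=1+30G/K^2\) rows. If \(r(dh+1)<n+1\), some real \(b\ne0\) is
annihilated by every \(Z_k\). By Lemma~\ref{lem:tests}, the real number
\(p(s)\) has positive order, and so is zero, at all \(n+1\) points. This is
impossible.
\end{proof}

In general a word can approximate any function of \(s\), and the scheme may
correct its error by using other words. We therefore need the errors
\(\epsilon\). The next lemma says that, after discarding a few products, the
remaining words can be moved independently through a neighborhood of
controlled size. We use a formal variable \(t\) in place of \(\mach\), and
write \(\val\) for the order in \(t\) on \(\RR((t))\). Put
\(L=\lfloor\log_2(2X)\rfloor+1\).

\begin{lemma}\label{lem:words}
Let \(T\ge1\) be an integer and let \(\cC\) be as in Lemma~\ref{lem:tests}.
There is a set \(\cS\) with \(\cH\subset\cS\subset\cP\) and
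\(|\cS|\le X/K+8dX/T\) that has the following property. Let \(z_j\),
\(j\in J\), be the words that occur in multipliers of \(\cP\setminus\cS\) and
are nonzero in \(\cR\), and let \(e_j=\nu(z_j)\). There is
\(\zeta\in\RR[[t]]^J\) such that, whenever
\[
\zeta'\in\RR[[t]]^J,\qquad \val(\zeta'-\zeta)\ge2LT+1,\qquad
b\in\RR[[t]]^{n+1},
\]
and \(Zb=0\) holds with \(z_j=t^{e_j}\zeta_j'\) for \(j\in J\) and the other
words zero, we have \(\val p(s)\ge K/4\).
\end{lemma}

The proof, given in Appendix~\ref{app:proofs}, is a second determinant
estimate followed by Hensel's lemma.

\begin{theorem}\label{thm:main}
There is an absolute constant \(c>0\) such that, if
\(n+1\ge18d\left(\lceil\log_2K\rceil+1\right)\), then every \(K\)-accurate
scheme of width \(d\) has size
\[
G\ge\frac{c\,nK^2}{d^3\,\log^2n\,\log^2K\,\log(nK)} .
\]
\end{theorem}

\begin{proof}
Let \(\Delta=dh\), \(D=\lceil\log_2(n+1)\rceil\) and
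\(\lambda=X/(n+1)\ge1\). We will derive a contradiction from
\begin{equation}\label{suppose}
K\ge1740\,L\,D^2d\,\Delta^2\lambda .
\end{equation}
Take \(T=\lceil144\,d\Delta\lambda\rceil\) and \(R=2LT+1\). Then
\(R\le435\,Ld\Delta\lambda\), so
\begin{equation}\label{radius}
R\,D^2\Delta\le K/4 .
\end{equation}
The matrix \(Z\) in Lemma~\ref{lem:words} has \(r\le1+5X/K+8dX/T\) rows. Each
of these three terms is at most \((n+1)/(18\Delta)\), so
\begin{equation}\label{rows}
r(\Delta+1)\le(n+1)/3 .
\end{equation}

\emph{Choosing the points.} The data \((\Sigma,\cS,\cC,J,(e_j))\) take
countably many values as \(s\) ranges over the uncountable set \(I\). Choose
distinct points \(s_0,\ldots,s_n\) with the same data, and let
\(\zeta^{(k)}\) be the vector that Lemma~\ref{lem:words} gives at \(s_k\).
These points share one matrix
\[
Z(s,z)=\sum_{i=0}^{\Delta}s^iZ_i(z),
\]
where the entries of \(Z_i\) are real polynomials of degree at most
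\(\Delta\) in \((z_j)_{j\in J}\).

\emph{Interpolating the words.} Choose distinct vertices
\(\alpha_0,\ldots,\alpha_n\in\{0,1\}^D\). There is a vector \(\zeta(\tau)\)
of polynomials in \(\tau=(\tau_1,\ldots,\tau_D)\), with coefficients in
\(\RR[[t]]\) and degree at most \(1\) in each variable, such that
\(\zeta(\alpha_k)=\zeta^{(k)}\) for all \(k\). Put
\(z_j(\tau)=t^{e_j}\zeta_j(\tau)\).

\emph{Constructing coefficients that pass every test.} We seek a vector
\(b(\tau)\) of \(n+1\) polynomials over \(\RR((t))\), of degree less than
\(D\Delta\) in each variable, such that
\[
Z_i(z(\tau))\,b(\tau)=0\qquad(i=0,\ldots,\Delta).
\]
This is a homogeneous linear system with \((n+1)(D\Delta)^D\) unknowns and at
most \(r(\Delta+1)(D\Delta+\Delta)^D\) equations. Since \((1+1/D)^D<3\),
\eqref{rows} shows that it has a nonzero solution. Scale by a power of \(t\)
so that the least valuation of a coefficient of \(b(\tau)\) is \(0\).

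\emph{The contradiction.} Let
\(P_k(\tau)=\sum_ib_i(\tau)B_{i,n}(s_k)\). For \(x\in\RR^D\) and
\(\tau=\alpha_k+t^Rx\), we have \(\val(\zeta(\tau)-\zeta^{(k)})\ge R\) and
\(Z(s_k,z(\tau))\,b(\tau)=0\). Lemma~\ref{lem:words} gives
\[
\val P_k\left(\alpha_k+t^Rx\right)\ge K/4\qquad\text{for all }x\in\RR^D .
\]
A real polynomial that vanishes on \(\RR^D\) is zero. Applying this to each
power of \(t\), the coefficient of \((\tau-\alpha_k)^\beta\) in \(P_k\) has
valuation at least \(K/4-R|\beta|\). This is positive by \eqref{radius},
since \(|\beta|<D^2\Delta\). Thus \(P_k\equiv0\pmod t\) as a polynomial, for
every \(k\). The real matrix \((B_{i,n}(s_k))\) is invertible, so
\(b(\tau)\equiv0\pmod t\). This contradicts the scaling.

So \eqref{suppose} is false, and
\[
G=\frac{K(n+1)\lambda}{6}>\frac{(n+1)K^2}{10440\,L\,D^2d^3h^2}.
\]
If \(G\ge nK^2\) there is nothing to prove. Otherwise \(X\le6nK\), so
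\(L=\bigO{\log(nK)}\) and the theorem follows.
\end{proof}

The proof uses three facts about the basis: no basis function vanishes at
\(s\); some real vector (here \(\mathbf 1\)) gives \(p(s)=1\); and every
uncountable set contains \(n+1\) points with an invertible collocation
matrix. After countably many points are removed from \(I\), these facts hold
for any \(n+1\) linearly independent real analytic functions on \((0,1)\). So
Theorems~\ref{thm:lowdegree} and~\ref{thm:main} also hold for monomial,
Chebyshev and trigonometric sums, with \(\widetilde p\) the sum of the
absolute values of the terms. For width \(1\) and \(n+1\ge18h\), the counts
are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Basis & Number of EFTs\\
\midrule
\texttt{CompDeCasteljauK} \cite{Hermes} & Bernstein & \(\bigO{n^2K^2}\)\\
\(K\)-fold Horner \cite{CG} & monomial & \(\bigO{nK^2}\)\\
\texttt{CompBernsteinK} & Bernstein & \(\bigO{nK^2}\)\\
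any \(K\)-accurate scheme & either & \(\Omega\bigl(nK^2/\log^5(nK)\bigr)\)\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}\label{sec:examples}

\emph{Some dependence on the width is necessary.} A scheme of width \(n\) has
the exact multipliers \(B_{j,n}(s)\). It can form \(n+1\) products and apply
\texttt{SumK} to their \(2n+2\) outputs. This is \(K\)-accurate and has size
\(\bigO{nK}\).

\emph{The degree must be at least of order \(\log K\).} Run the de Casteljau
recurrence on unevaluated sums, applying \texttt{TwoProd} to every term with
the multipliers \(s\) and \(1-s\). This expresses \(p(s)\) exactly as a sum
of \(4^n\) terms. With \texttt{SumK} we get a \(K\)-accurate scheme of width
\(1\) and size \(\bigO{4^nK}\), which is \(\bigO{K^{3/2}}\) when
\(n\le\frac14\log_2K\).

\emph{The standard model matters.} In conventional multiprecision arithmetic,
adding two \(K\)-word numbers or multiplying one by a single word takes
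\(\bigO{K}\) word operations \cite{BZ}. With a guard word,
\eqref{recurrence} then costs \(\bigO{nK}\). Such arithmetic relies on the
alignment of digits, which \eqref{eft} does not express. Within its
hypotheses, Theorem~\ref{thm:main} shows that a substantially cheaper scheme
cannot be proved accurate from \eqref{eft} alone. A finer description of
floating point numbers, such as the one used in \cite{ZA}, would be needed.

\section{Future Work}

We do not know whether the logarithmic factors in Theorem~\ref{thm:main} can
be removed, or what the best power of \(d\) is. Two kinds of programs are not
covered by a nearly quadratic bound. The first branches on quantities that
depend on \(b\). The second uses both outputs of long cascades of EFTs on
\(s\) as multipliers, so that its width in Lemma~\ref{lem:programs} is large.

\section{Acknowledgements}

The question comes from the operation count in \cite{Hermes}. The model, and
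the passage to lowest-degree terms in Lemma~\ref{lem:programs}, are adapted
from \cite{DDH}. The weights are the reverse-mode derivatives of
\cite{Linnainmaa,BS}. The last step of Theorem~\ref{thm:main} is an auxiliary
polynomial argument in the tradition of Siegel's lemma and the method of
multiplicities \cite{DKSS}.

\begin{thebibliography}{99}
\bibitem{BS} W. Baur and V. Strassen, The complexity of partial derivatives,
\emph{Theoret. Comput. Sci.} 22 (1983), 317--330.
\bibitem{BZ} R. P. Brent and P. Zimmermann, \emph{Modern Computer
Arithmetic}, Cambridge University Press, 2010.
\bibitem{CG} T. R. Cameron and S. Graillat, Accurate Horner methods in real
and complex floating-point arithmetic, \emph{BIT} 64 (2024).
\bibitem{DDH} J. Demmel, I. Dumitriu and O. Holtz, Toward accurate polynomial
evaluation in rounded arithmetic, arXiv:math/0508350, 2005.
\bibitem{DKSS} Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, Extensions to the
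method of multiplicities, with applications to Kakeya sets and mergers,
\emph{SIAM J. Comput.} 42 (2013), 2305--2328.
\bibitem{GLL} S. Graillat, P. Langlois and N. Louvet, Algorithms for
accurate, validated and fast polynomial evaluation, \emph{Japan J. Indust.
Appl. Math.} 26 (2009), 191--214.
\bibitem{Hermes} D. Hermes, Compensated de Casteljau algorithm in \(K\) times
the working precision, \emph{Appl. Math. Comput.} 357 (2019), 57--74.
\bibitem{Jiang} H. Jiang, S. Li, L. Cheng and F. Su, Accurate evaluation of a
polynomial and its derivative in Bernstein form, \emph{Comput. Math. Appl.}
60 (2010), 744--755.
\bibitem{KLLM} P. Kornerup, V. Lef\`evre, N. Louvet and J.-M. Muller, On the
computation of correctly rounded sums, \emph{IEEE Trans. Comput.} 61 (2012),
289--298.
\bibitem{Linnainmaa} S. Linnainmaa, Taylor expansion of the accumulated
rounding error, \emph{BIT} 16 (1976), 146--160.
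\bibitem{Liu} M. Liu, Precision complexity of algebraic computation: from
border rank to quantization and dropout, arXiv:2612.21447, 2026.
\bibitem{ORO} T. Ogita, S. M. Rump and S. Oishi, Accurate sum and dot
product, \emph{SIAM J. Sci. Comput.} 26 (2005), 1955--1988.
\bibitem{Pan} V. Ya. Pan, Methods of computing values of polynomials,
\emph{Russian Math. Surveys} 21 (1966), 105--136.
\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, On the number of nonscalar
multiplications necessary to evaluate polynomials, \emph{SIAM J. Comput.} 2
(1973), 60--66.
\bibitem{SV} L. L. Schumaker and W. Volk, Efficient evaluation of
multivariate polynomials, \emph{Comput. Aided Geom. Design} 3 (1986),
149--154.
\bibitem{ZA} D. K. Zhang and A. Aiken, Automatic verification of
floating-point accumulation networks, arXiv:2505.18791, 2025.
\end{thebibliography}

\appendix

\section{Algorithms}\label{app:algorithms}

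The first helper sorts the terms of a linear combination by their order in
\(\mach\) and passes the round-off of each order to the next. The second is
from \cite{ORO}.

\begin{algorithm}[H]
\caption{\textit{Filtered linear combination of lists of length \(K\).}}
\label{alg:combine}
\begin{algorithmic}
\Function{\(x'=\mathtt{Combine}\)}{triples}
\State \(E_0,\ldots,E_{K+1}=\) empty lists
\For{each triple \((c,x,i)\) and each \(F=0,\ldots,K-1\)}
\State \([P,\sigma]=\mathtt{TwoProd}(c,x_F)\)
\State append \(P\) to \(E_{F+i}\) and \(\sigma\) to \(E_{F+i+1}\)
\EndFor
\For{\(F=0,\ldots,K-1\)}
\State \(x'_F=0\)
\For{each \(e\) in \(E_F\)}
\State \([x'_F,\sigma]=\mathtt{TwoSum}(x'_F,e)\); append \(\sigma\) to
\(E_{F+1}\)
\EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textit{\(K\)-fold summation of a list \(x_0,\ldots,x_m\).}}
\label{alg:sumk}
\begin{algorithmic}
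\Function{\(\mathtt{result}=\mathtt{SumK}\)}{$x,K$}
\For{\(k=1,\ldots,K-1\)}
\For{\(i=1,\ldots,m\)}
\State \([x_i,x_{i-1}]=\mathtt{TwoSum}(x_i,x_{i-1})\)
\EndFor
\EndFor
\State \(\mathtt{result}=x_0\oplus\cdots\oplus x_m\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Proof Details}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:programs}]
Each variable is a polynomial in \(s\), \(b\) and the errors. If it is not
identically zero, call its lowest-degree homogeneous part in \(b\) its
leading part. The outputs of an EFT have leading parts \((1+\delta)\) and
\(-\delta\) times that of \(v\).

In a product, leading parts multiply. In a sum whose operands have different
lowest degrees, or one of whose operands is zero, one leading part survives.
If the degrees agree and the sum is not identically zero, the leading parts
add without cancelling. This is immediate if the operands are the same
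variable, the two outputs of one EFT, or both inputs or constants. In the
remaining case, one leading part involves an error that the other does not.

So the leading parts are computed by a program with no more EFTs. By
\eqref{accurate}, \(y\) vanishes at \(b=0\) and equals \(p(s)\) when the
errors vanish, so its leading part has degree \(1\). Replace \(b\) by
\(\kappa b\) in \eqref{accurate}, divide by \(\kappa\) and let
\(\kappa\to0^+\). This shows that the leading part also satisfies
\eqref{accurate}. Only leading parts of degree \(0\) and \(1\) contribute to
it. Those of degree \(1\) are computed by sum and product gates, where a sum
with one surviving operand becomes a product by \(\pm1\). Those of degree
\(0\) are values of variables at \(b=0\), and they serve as multipliers.

It remains to make the selected output of each EFT at \(b=0\) a word. If it
is \(S=v(1+\delta)\), it already has the required form. If it is \(\sigma\),
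substitute \(\delta=\epsilon'(1+\epsilon'')\) and introduce the words
\(1+\epsilon'\) and \(\sigma=-v\epsilon'(1+\epsilon'')\). Since
\(|\delta|\le2\mach\), accuracy is preserved. A formula with at most \(d\)
leaves has degree at most \(d\) and involves at most \(d\) words. If no EFT
has both outputs among the multipliers, we can select every output that is a
multiplier, and the width is \(1\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Choose a real vector \(\xi\) at which the lowest-degree homogeneous parts of
\(Q\), from \eqref{certificate}, and of every nonzero \(f_j\) are all
nonzero. For a vector \(\eta\) over \(t\RR[[t]]\), substitute
\[
(\delta,\epsilon)=t(\xi+\eta).
\]
This maps a series of order \(k\) to one of valuation at least \(k\), with
equality for \(Q\) and the nonzero \(f_j\). For each nonzero word write
\(z_j=t^{e_j}\Phi_j(\eta)\). Then \(\Phi_j\) is a power series in \(\eta\)
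with coefficients in \(\RR[[t]]\).

\emph{The Jacobian.} Let \(U\) be the Jacobian matrix of \(\Phi\) at
\(\eta=0\), with one row for each nonzero word. The word \(z_j\) involves no
\(\epsilon_i\) with \(i>j\). Its entry in the column of \(\epsilon_j\) is
\(t^{1-e_j}f_j(s;t\xi)\), which has valuation \(1\). For a set \(A\) of
words, let \(\phi(A)\) be the least valuation of a maximal minor of the rows
\(A\) of \(U\), with \(\phi(\emptyset)=0\). By triangularity,
\begin{equation}\label{volume}
0\le\phi(A)\le|A| .
\end{equation}

\emph{Discarding words.} The \emph{load} of a nonzero word is the number of
gates in \(\cP\) whose multiplier involves it. Each load is at most \(2X\)
and their sum is at most \(2dX\). For \(0\le i<L\), class \(i\) consists of
the words with load in \([2^i,2^{i+1})\). Let \(N_i\) be the number of words
with load at least \(2^i\).

Start with \(A=\emptyset\). For \(i=L-1,\ldots,0\), add class \(i\) to \(A\).
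Then, as long as some word \(j\in A\) of class \(i\) has
\(\phi(A)-\phi(A\setminus\{j\})>T\), discard it. By \eqref{volume}, at most
\(N_i/T\) words are discarded at stage \(i\). The total discarded load is at
most
\[
\sum_i2^{i+1}N_i/T\le\frac4T\,(\text{sum of all loads})\le8dX/T .
\]
Let \(\cS\) consist of \(\cH\) and the gates of \(\cP\) whose multiplier
involves a discarded word. This set has the stated size, and \(J\) is
contained in the final set \(A\).

\emph{A right inverse.} Let \(j\) be a kept word of class \(i\). At the end
of stage \(i\) we had \(\phi(A)-\phi(A\setminus\{j\})\le T\). Apply Cramer's
rule to a minor attaining \(\phi(A)\) at that time. It gives a vector of
valuation at least \(-T\) whose image under \(U\) is \(1\) in row \(j\) and
\(0\) in every other kept row of class at least \(i\).

Let \(P_0\) have these vectors as columns, and restrict \(U\) and \(\Phi\) to
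the final set \(A\). Then \(UP_0=\mathrm{Id}+N\), where \(\val N\ge-T\) and a
column of \(N\) of class \(i\) is supported in the classes below \(i\). So
\(N^L=0\), and \(P=P_0(\mathrm{Id}+N)^{-1}\) satisfies
\[
UP=\mathrm{Id},\qquad \val P\ge-LT .
\]

\emph{Solving for the errors.} Write
\(\Phi(\eta)=\Phi(0)+U\eta+\Psi(\eta)\), where \(\Psi\) has only terms of
degree at least \(2\). Let \(\gamma\) be a vector indexed by \(A\) with
\(\val\gamma\ge2LT+1\). On the ball \(\val\chi\ge2LT+1\) we have
\(\val(P\chi)\ge LT+1\), and hence
\[
\val\Psi(P\chi)\ge2LT+2,\qquad
\val\bigl(\Psi(P\chi)-\Psi(P\chi')\bigr)\ge\val(\chi-\chi')+1 .
\]
So \(\chi\mapsto\gamma-\Psi(P\chi)\) is a contraction of this ball. Its fixed
point gives \(\eta=P\chi\), with entries in \(t\RR[[t]]\), such that
\(\Phi(\eta)=\Phi(0)+\gamma\).

Take \(\zeta_j=\Phi_j(0)\) for \(j\in J\). We have shown that every
\(\zeta'\) in the statement is realized by one of our substitutions. If
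\(Zb=0\) there, then \(q^*=0\) on \(\cC\) by Lemma~\ref{lem:routing}.
Substituting in \eqref{certificate}, where \(\val Q=\nu(Q)\) and
\(\val E_i\ge\nu(Q)+K/4\), gives \(\val p(s)\ge K/4\).
\end{proof}

\end{document}
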